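# Removing Discrete Feedback from Relational Causal Models through Structural Acyclification

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational causal models use cycles to describe mutual influence between linked units. Relational acyclification replaces the graph of such a model by an acyclic one, but does not say whether an acyclic relational model can generate the same data. In this work, we answer that question for discrete feedback. Suppose that the structural equations have exactly one solution on every skeleton, and that every cycle passes through a finite-valued attribute. For bounded degrees, binary relationships and hop threshold at most three, we show that an acyclic model reading $r$ hops reproduces each unit's values except with probability $e^{-cr\log r}$. This rate is optimal and needs no bound on the strength of the feedback. If all attributes are finite-valued, the reproduction is exact. For two-hop models on entities we find the sharp range of influence, which does not depend on the degrees. It follows that the basic loop between users and posts has no faithful, uniquely solvable, finite-valued parameterization. At four hops, both exact and approximate acyclification can fail.

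## 1 Introduction

Causal models of linked data have to specify more than one graph. A relational causal model is a template, and the same mechanisms are applied to every skeleton of entities and relationships (Maier et al. 2013). When units affect one another, the template has cycles and the data are an equilibrium.

Ahsan, Arbour, and Zheleva (2023) study discovery in this setting through *relational acyclification*, which replaces a cyclic abstract ground graph by an acyclic one. They point out a difficulty specific to relational models: the replacement may need longer relational paths than the original. Their guarantee for the RCD algorithm assumes that it does not, and that the model is $\sigma$-faithful.

Their operation acts on graphs, and there is a corresponding question about the model itself. *Can the equilibrium be generated by an acyclic relational model, and how many hops does that model need?* One might expect a negative answer, since a single loop between users and posts turns a whole connected skeleton into one strongly connected component.

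In this work, we show that the answer is positive for discrete feedback. A mechanism that carries influence far enough can be wired into another skeleton on which the equilibrium is missing or not unique. Unique solvability on all skeletons therefore imposes a hidden order along which influence must travel. We use this order to construct acyclic models, give matching lower bounds, and derive consequences for faithfulness and interference.

## 2 Related Work

Forré and Mooij (2017) introduce $\sigma$-separation and graphical acyclification, and Mooij and Claassen (2020) apply them to discovery. Bongers et al. (2021) acyclify a structural causal model by solving each strongly connected component. On a ground graph, that construction may read the entire skeleton. Ahsan, Arbour, and Zheleva (2022, 2023) develop the relational theory at the level of graphs. Ejaz and Bareinboim (2026) study identification in relational structural causal models. We know of no earlier bound on the hops needed to acyclify relational mechanisms.

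In econometrics, unique solvability is called coherency and completeness. Lewbel (2007) shows that it forces a two-equation system with a binary variable to be triangular, in a direction that may vary between individuals. Leung (2020) splits discrete network games into small subgames by restricting the strength of interactions. We make no such restriction.

The closest mathematical results are one-dimensional. Czeizler and Kari (2005) give a tight linear bound on the inverse neighborhood of a reversible cellular automaton. Cirac et al. (2017) prove that a matrix product operator that is unitary on all rings has a bounded causal cone. We borrow their idea of passing from trace identities to rank-one and nilpotent operators. We extend it to arbitrary finite networks and to infinitely many interface types, which real-valued attributes require. The factorial bound on monotone chains of random labels is familiar from local algorithms (Nguyen and Onak 2008). Our use of graph covers follows Angluin (1980), and our four-hop counterexample follows Kari (1994) in using aperiodic tilings.

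## 3 Preliminaries

### 3.1 Relational causal models

A schema has finitely many entity, relationship and attribute classes. Each relationship class joins two or more distinct entity classes. A *skeleton* is a finite bipartite graph of *items*, in which each relationship item is adjacent to one entity from each of its classes. No two items of one relationship class have the same neighbors. A *hop* is one edge, so the relational path [User, Reacts, Post] has two hops.

The *terminal set* $P|_i$ contains the items reached from $i$ along the relational path $P$. Bridge burning semantics traverses $P$ one class at a time and discards items already reached (Maier et al. 2013). Path semantics takes the endpoints of simple paths (Lee and Honavar 2016). Our results hold under both.

A model $\mathcal M$ has dependencies $P.Y\to[I].X$, whose paths have at most $h$ hops. Each attribute class $X$ has a standard Borel domain and a Borel mechanism $f_X$, which gives the equations

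$$i.X=f_X\Big(U_{i.X},\ \big(\text{multiset of } j.Y \text{ for } j\in P|_i\big)_{P.Y\to[I].X}\Big).$$

The real noise variables $U_{i.X}$ are independent, and their law depends only on $X$. We write $u_i$ for the noise values of item $i$. The *ground graph* has an edge from each attribute on the right to $i.X$. The model is $\sigma$-faithful (or $d$-faithful) if, on every skeleton, each conditional independence is a $\sigma$-separation (or $d$-separation) in this graph. We only use the fact that, under both criteria, the empty set does not block a directed path.

We fix a *degree family* $\mathcal F$. For each entity class, it specifies the allowed vectors of degrees, with one degree per relationship class, and it contains all skeletons that obey them. Cardinality constraints are of this form. So is the requirement of Ahsan et al. (2023) that every entity have degree greater than one.

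### 3.2 Views

The *depth-$r$ view* at $i$ is the rooted tree of non-backtracking walks of at most $r$ hops from $i$, up to isomorphism. Each walk is labeled by the class of its last item and, when stated, by that item's noise or values. The *half-view* of a directed edge is the part formed by the walks that begin with that edge.

A skeleton is *clean* if, for every item $i$ and path $P$ of at most $h$ hops, the non-backtracking walks from $i$ along $P$ have distinct endpoints, and these form $P|_i$.

**Lemma 1.** *Every skeleton of girth greater than $2h$ is clean. If $h\le3$ and all relationships are binary, every skeleton is clean.*

## 4 Acyclification of Relational Mechanisms

**Definition 1 (Structural acyclification).** An *$(r,\varepsilon)$-acyclification* of $\mathcal M$ on a set of skeletons is a Borel function $\Phi$ of noise-labeled depth-$r$ views such that, for each of those skeletons and each item $i$,

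$$\Pr\big[\Phi(\text{view at } i)\ne\text{attribute values of } i\big]\le\varepsilon .$$

It is *exact* if $\varepsilon=0$.

The radius $r$ plays the role of the enlarged hop threshold of Ahsan et al. (2023).

Such a function defines an acyclic relational model with latent attributes on the same entity and relationship classes. First copy the noise into latent attributes. For $k=1,\dots,r$, store on each relationship item the depth-$k$ half-views of its edges, in both directions. Each layer is computed from the noise and the preceding layer through paths $[R]$, $[R,E]$ and $[R,E,R']$. A final layer applies $\Phi$.

**Problem 1.** Given a cyclic model $\mathcal M$ and $\varepsilon\ge0$, determine whether $\mathcal M$ has an $(r,\varepsilon)$-acyclification, and how large $r$ must be.

Outputs of $\Phi$ more than $2r$ hops apart are independent. So if $g_i$ and $g_j$ are $[0,1]$-valued functions of the attributes of two such items, then

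$$|\operatorname{Cov}(g_i,g_j)|\le4\varepsilon. \tag{1}$$

The same holds for any acyclic model that reads only $r$ hops, however it is coupled to $\mathcal M$.

### 4.1 A counterexample

For $k\ge2$, the *ring schema* has entity classes $E_1,\dots,E_k$ and one-to-one relationship classes $R_t$ joining $E_{t-1}$ to $E_t$, with indices modulo $k$. We require every entity to take part in both of its relationships. Skeletons are then unions of cycles, and each entity $v$ has a predecessor $v^-$.

Let $X_v=\frac12X_{v^-}+U_v$ with standard Gaussian noise. The solution is unique. On a cycle of $L$ entities, the correlation at lag $d$ is $(2^{-d}+2^{d-L})/(1+2^{-L})\ge2^{-d}$. The indicators of positivity therefore have covariance at least $2^{-d}/2\pi$. By (1), there is no exact acyclification, and error $\varepsilon$ needs $r=\Omega(\log(1/\varepsilon))$.

## 5 Structural Acyclification for Discrete Feedback

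Our main assumption is that the template determines the data wherever it is applied.

**A1.** *For every skeleton in $\mathcal F$ and every noise assignment, the equations have exactly one solution.*

If all attributes are finite-valued, it is enough that this hold almost surely on each skeleton. Delete the null set of noise values that, for some sizes of the parent multisets, induce a response table of probability zero. Every remaining system of equations occurs with positive probability, so A1 holds.

### 5.1 Maximum hop threshold for two-hop models

Suppose that relationships are binary, that $h\le2$, and that all attributes are finite-valued and belong to entities. Let $s_R$ be the product of the domain sizes of the attribute classes that are causes in dependencies through $R$. Set

$$N=\sum_R(s_R-1).$$

**Theorem 1.** *For these models:*

1. *Under A1, for every noise assignment, the attributes of an entity are determined by its noise-labeled depth-$(2N+1)$ view. Thus $\mathcal M$ has an exact acyclification on $\mathcal F$ that reads noise only within $2N$ hops.*
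2. *For all $k,q\ge2$, there is such a model that satisfies A1, has $k$ relationship classes with $s_R=q$, and is affected by noise exactly $2N$ hops away.*

No bound on degrees is needed. Taking $k=2$ shows that the radius cannot be bounded in terms of $h$ and the length of the longest dependency cycle.

### 5.2 Acyclification with real-valued attributes

We now allow real-valued covariates, outcomes and intermediate variables. For example, a post's engagement may be real if a user's sentiment is discrete.

**A2.** *Every directed cycle of attribute classes contains a finite-valued class.*

**A3.** *All items in skeletons of $\mathcal F$ have degree at most $\Delta$.*

**Theorem 2.** *Under A1–A3, the following hold on the clean skeletons of $\mathcal F$.*

1. *There is $c>0$ such that $\mathcal M$ has an $(r,e^{-cr\log r})$-acyclification for all large $r$.*
2. *If all attributes are finite-valued, $\mathcal M$ has an exact acyclification.*
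3. *The first rate is optimal up to $c$. For some model with $h=2$ satisfying A1–A3, every $(r,\varepsilon)$-acyclification has $\varepsilon\ge1/(16\,(r+2)!)$.*

The worst-case radius is therefore of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, with constants depending on the model and $\mathcal F$. By a union bound, radius $O(\log n/\log\log n)$ reproduces all values on an $n$-item clean skeleton with probability at least $1-1/n$.

The proofs are in the Appendix. Their main step assigns a bounded set of ranks to each edge, in such a way that influence must pass through strictly monotone ranks. For finite-valued models the ranks run out. With real-valued attributes, far-apart edges have exchangeable ranks, so long monotone sequences are factorially unlikely.

### 5.3 Faithfulness and interference

**Corollary 1.** *Let $\mathcal M$ be as in Theorem 1(1) or Theorem 2(2). If its ground graphs on clean skeletons of $\mathcal F$ contain directed paths between arbitrarily distant items, then $\mathcal M$ is neither $\sigma$-faithful nor $d$-faithful.*

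*Proof.* The endpoints of such a path are connected given the empty set. When far enough apart, they are functions of disjoint sets of noise variables. ∎

Consider the loop between user sentiment and post engagement in the running example of Ahsan et al. (2023). If these attributes take $q_1$ and $q_2$ values, A1 makes attributes more than $4(q_1q_2-1)$ hops apart independent. For binary attributes the bound is 12 hops. No finite-valued parameterization of this loop satisfying A1 is faithful, even if only skeletons of minimum degree two are admitted.

Discrete models were already known to satisfy the $d$-separation Markov property under solvability conditions (Forré and Mooij 2017). The independences here hold between an ancestor and its descendant, so neither separation criterion predicts them.

**Corollary 2.** *In the setting of Theorem 1, suppose that A1 holds under every perfect intervention on ground variables. Then an intervention changes no attribute more than $2N$ hops from its targets.*

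*Proof.* Add to each noise variable a coordinate that either keeps the mechanism or sets its output. Apply Theorem 1(1) to the enlarged model. ∎

For these models, bounded-range interference need not be assumed separately.

## 6 Necessity of the Assumptions

Four hops let a mechanism detect short cycles in the skeleton, and this changes the answer.

**Theorem 3.** *On the many-to-many schema User–Reacts–Post, there is a finite-valued model with $h=4$ that is uniquely solvable on every skeleton and has the following property. For some $\Delta$, it has no $(r,\varepsilon)$-acyclification on the skeletons of degree at most $\Delta$, for any $r$ and any $\varepsilon<1/16$.*

The other hypotheses of Theorem 2 are also needed.

- **Finite values on cycles.** The model of Section 4.1 violates only A2.
- **Uniqueness.** On rings, take the least solution of $X_v=U_v\vee X_{v^-}$ with fair bits $U_v$. Opposite entities on an $L$-cycle have covariance $2^{-L}(1-2^{-L})$. Selecting among equilibria can thus violate the rate.
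- **Bounded degree.** Attach extra relationship items, with a constant attribute, to the entities of a ring. Let $X_v$ copy $X_{v^-}$ if $v^-$ has fewer of them than $v$, and be a fair bit otherwise. This three-hop model satisfies A1 and A2, but arbitrarily distant entities can share a fair bit.
- **Solvability for every noise value.** In the model of Theorem 3, give each entity a uniform real identifier and an attribute listing its neighbors' labels and identifiers. Two-hop dependencies then simulate the four-hop ones almost surely. So almost sure solvability does not suffice in Theorem 2(1).

## 7 Conclusion

We asked whether relational acyclification can be carried out on mechanisms. For discrete feedback on clean skeletons of bounded degree, unique solvability alone provides an acyclic model with factorially small error, and an exact one when all attributes are finite-valued. The argument relies on solvability across a whole degree family, and says nothing about a model that is solvable only on the observed skeleton. Within its scope, finite-valued models with long-range feedback are necessarily unfaithful, so discovery guarantees for them need a weaker assumption than $\sigma$-faithfulness.

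## References

- Ahsan, R.; Arbour, D.; and Zheleva, E. 2022. Relational causal models with cycles: Representation and reasoning. *CLeaR*.
- Ahsan, R.; Arbour, D.; and Zheleva, E. 2023. Learning relational causal models with cycles through relational acyclification. *AAAI*. arXiv:2208.12210.
- Angluin, D. 1980. Local and global properties in networks of processors. *STOC*.
- Berger, R. 1966. The undecidability of the domino problem. *Memoirs of the AMS* 66.
- Bongers, S.; Forré, P.; Peters, J.; and Mooij, J. M. 2021. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49.
- Cirac, J. I.; Perez-Garcia, D.; Schuch, N.; and Verstraete, F. 2017. Matrix product unitaries: Structure, symmetries, and topological invariants. arXiv:1703.09188.
- Czeizler, E.; and Kari, J. 2005. A tight linear bound on the neighborhood of inverse cellular automata. *ICALP*.
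- Ejaz, A.; and Bareinboim, E. 2026. Relational structural causal models. arXiv:2606.14892.
- Forré, P.; and Mooij, J. M. 2017. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.
- Kari, J. 1994. Reversibility and surjectivity problems of cellular automata. *Journal of Computer and System Sciences* 48.
- Lee, S.; and Honavar, V. 2016. A characterization of Markov equivalence classes of relational causal models under path semantics. *UAI*.
- Leung, M. P. 2020. Equilibrium computation in discrete network games. *Quantitative Economics* 11.
- Lewbel, A. 2007. Coherency and completeness of structural models containing a dummy endogenous variable. *International Economic Review* 48.
- Maier, M.; Marazopoulou, K.; Arbour, D.; and Jensen, D. 2013. A sound and complete algorithm for learning causal models from relational data. *UAI*.
- Mooij, J. M.; and Claassen, T. 2020. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*.
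- Nguyen, H. N.; and Onak, K. 2008. Constant-time approximation algorithms via local improvements. *FOCS*.
- Radjavi, H.; and Rosenthal, P. 2000. *Simultaneous Triangularization*. Springer.

## Appendix: Proofs

We use three standard facts.

- **Covers.** For every $g$, a finite connected multigraph has a finite regular cover of girth greater than $g$. This follows from the residual finiteness of free groups.
- **Traces.** If an $n\times n$ matrix $A$ has $\operatorname{tr}A^m=1$ for all $m\ge1$, then its eigenvalues are $1,0,\dots,0$, by Newton's identities. In particular $A^n$ has rank one.
- **Levitzki's theorem.** In a multiplicative semigroup of nilpotent operators on a $d$-dimensional space, every product of $d$ elements is zero (Radjavi and Rosenthal 2000).

### A. Proof of Lemma 1

It suffices to show that the non-backtracking walks from $i$ along prefixes of $P$ all have different endpoints. Each walk is then simple, and bridge burning discards only backtracking moves. Girth greater than $2h$ gives this at once.

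Now let $h\le3$, with binary relationships. Two walks of equal length can part only at an entity, moving to two items of one relationship class. They next reach different entities, since there are no duplicate relationships. They then reach different relationship items, since an item has one neighbor per class. So they cannot meet within three hops.

Walks of different lengths with a common endpoint must have lengths 0 and 2, or 1 and 3. The first case requires backtracking. In the second, $P=[A,R,B,R]$, because a non-backtracking walk cannot follow $[E,R,E]$. The two $R$-items on the longer walk are then duplicates, which is excluded. ∎

### B. Gadget networks

A *gadget system* has *port types*, paired by a fixed-point-free involution $p\mapsto\bar p$, and finite state sets $\Sigma_p=\Sigma_{\bar p}$. A *gadget* has finitely many typed ports and finitely many *configurations*, each of which assigns a state to every port. We keep only types that occur on gadgets.

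A *network* consists of finitely many copies of gadgets, with some ports joined in pairs of types $p,\bar p$. It is *closed* if no port is free. A *solution* picks a configuration for each gadget so that joined ports have equal states. The system is *rigid* if every gadget occurs in a closed network and every closed network has exactly one solution.

**Lemma 2.** *If all closed networks of girth greater than some $g$ have exactly one solution, then all closed networks do.*

*Proof.* We may assume the network is connected. Lift it to a regular cover of girth greater than $g$. The unique solution there is invariant under deck transformations, so it descends. Distinct solutions below would lift to distinct solutions above. ∎

The next lemma lets us end a network at its free ports, even if the degree family allows no leaves.

**Lemma 3.** *A rigid system has vectors $c_p\in\mathbb Z_{\ge0}^{\Sigma_p}$, called caps, such that $\langle c_p,c_{\bar p}\rangle=1$ and every network $G$ satisfies*

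$$Z(G):=\sum_{\text{solutions of }G}\ \prod_{\text{free ports }e}c_{\operatorname{type}(e)}(\text{state of }e)=1.$$

*Proof.* For each pair $\{p,\bar p\}$, cut an edge of that type in a closed network. Let $A(\alpha,\beta)$ count the solutions with state $\alpha$ at the freed $p$-port and $\beta$ at the freed $\bar p$-port. A ring of $m$ copies is closed, so $\operatorname{tr}A^m=1$.

A chain of $n=|\Sigma_p|$ copies therefore has a matrix $A^n=ab^{\mathsf T}$ of rank one. We can take $a$ and $b$ to be nonnegative integer vectors, by letting $a$ be the primitive integer vector on the ray of the columns. Put $c_p=b$ and $c_{\bar p}=a$. Their inner product is $\operatorname{tr}A^n=1$. Joining a $p$-port to a $\bar p$-port through this chain has the same effect as capping both.

Given $G$, choose for each of its gadgets a closed network containing it. Let $G'$ consist of all the other gadgets of those networks, unjoined. Then $G\sqcup G'$ has equally many free ports of types $p$ and $\bar p$. Join them in pairs through chains. The resulting closed network has $Z(G)Z(G')$ solutions. Both factors are nonnegative integers and their product is 1, so $Z(G)=1$. ∎

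Suppose that each type $p$ has a set of integers $\Lambda_p$. Consider a non-backtracking walk that leaves successive gadgets through ports of types $p_0,\dots,p_n$. We call it *descending* if there are $\lambda_k\in\Lambda_{p_k}$ with $\lambda_0>\dots>\lambda_n$. The pairs $(p_k,\lambda_k)$ are distinct, so

$$n+1\le\sum_p|\Lambda_p|. \tag{2}$$

In a network, views are labeled by gadgets and record which ports are joined.

**Lemma 4 (Hidden order).** *A rigid system with finitely many port types has sets $\Lambda_p$ with*

$$|\Lambda_p|+|\Lambda_{\bar p}|\le|\Sigma_p|-1$$

*and the following property. Let gadgets $v$ and $v'$ in closed networks have isomorphic depth-$n$ views. If the solutions give them different configurations, then a descending walk with $n+1$ edges starts at $v$.*

*Proof.* **Branches.** A *$p$-branch* is something that can be plugged into a $p$-port. It is either the cap $c_p$, or a finite tree of gadgets with one distinguished free $\bar p$-port and all other free ports capped. Its *vector* in $\mathbb Z_{\ge0}^{\Sigma_p}$ gives the weighted number of solutions for each state of that port. By Lemma 3, the vectors of any $p$-branch and any $\bar p$-branch have inner product 1.

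Let $V_p$ be the real span of the $p$-branch vectors, and $D_p$ the span of their differences. The inner product identity gives $\dim V_p=\dim D_p+1$ and $D_p\perp V_{\bar p}$. Hence

$$\dim D_p+\dim D_{\bar p}\le|\Sigma_p|-1. \tag{3}$$

**Nilpotency.** A *step* is a gadget with two distinguished ports, of types $\bar p$ and $q$, and branches plugged into all its other ports. Its matrix $B:\mathbb R^{\Sigma_q}\to\mathbb R^{\Sigma_p}$ sends branch vectors to branch vectors, so it maps $D_q$ into $D_p$. Extend this restriction by zero to $D=\bigoplus_pD_p$.

Every product of steps is nilpotent on $D$. If the types do not compose, the product is zero. If they compose but the two end types differ, its square is zero. Otherwise it is the restriction of a matrix $C$ on some $\mathbb R^{\Sigma_p}$. A ring of $m$ copies is a capped network, so $\operatorname{tr}C^m=1$ by Lemma 3. Thus $C$ has eigenvalues $1,0,\dots,0$. It acts as the identity on the line $V_p/D_p$, which accounts for the eigenvalue 1, so it is nilpotent on $D_p$.

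**Ranks.** Let $F_k$ be the span of the images of all products of $k$ steps, with $F_0=D$. These spaces decrease, and they reach zero by Levitzki's theorem. The *rank* of a nonzero $\delta\in D$ is the largest $k$ with $\delta\in F_k$. A step either annihilates a vector or strictly increases its rank.

Let $\Lambda_p$ be the set of ranks of nonzero vectors in $D_p$. Each marks a drop in $\dim(F_k\cap D_p)$, so $|\Lambda_p|\le\dim D_p$. With (3), this gives the size bound.

**Comparing branches.** For a port $e$ of a closed network, let $T_0(e)$ be its cap. Let $T_k(e)$ be the gadget across $e$, with $T_{k-1}(f)$ plugged into each of that gadget's other ports $f$. We claim:

> $(*)$ If $k\ge n$, and $T_k(e)$ agrees with another branch on the first $n$ levels of gadgets but has a different vector, then a descending walk with $n+1$ edges starts with $e$.

To see this, change the branches below level $n$ one at a time. Some single change alters the vector. Hence $B_1\cdots B_n\delta\ne0$, where the $B_j$ are the steps on the path to the changed branch and $\delta$ is a difference of branch vectors. The vectors $B_{j+1}\cdots B_n\delta\in D_{p_j}$ are nonzero, and their ranks strictly decrease in $j$. This proves $(*)$.

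**Recovering the solution.** Apply $(*)$ and (2) to $T_k(e)$ and $T_{k+1}(e)$. For all large $k$, the vector of $T_k(e)$ is then a constant $\rho_e$.

At a gadget $v$, Lemma 3 gives $\sum_\kappa\prod_e\rho_e(\kappa_e)=1$. Here $\kappa$ ranges over the configurations of $v$, and $\kappa_e$ is the state at port $e$. So exactly one configuration $\kappa^v$ has a positive term.

Let $e$ be joined to $\bar e$. By construction,

$$\rho_{\bar e}(\alpha)=\sum_{\kappa:\,\kappa_e=\alpha}\ \prod_{f\ne e}\rho_f(\kappa_f).$$

Thus both $\rho_e$ and $\rho_{\bar e}$ are positive at $\kappa^v_e$. Only one state has this property, since $\langle\rho_e,\rho_{\bar e}\rangle=1$. The configurations $\kappa^v$ therefore agree across every edge, and they form the solution.

If $v$ and $v'$ receive different configurations, then $\rho_e\ne\rho_{e'}$ for some corresponding ports. For large $k$, the branches $T_k(e)$ and $T_k(e')$ have these vectors and agree on their first $n$ levels. Now apply $(*)$. ∎

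### C. The acyclic model

Assume A1 and A2, noting that A2 holds in Theorem 1. For each class-labeled depth-$r$ view occurring in $\mathcal F$, fix an item with that view in a skeleton of $\mathcal F$ of girth greater than $2\max(r,h)$. Such a skeleton exists because covers preserve degrees.

Given a noise-labeled view, copy its noise onto the corresponding items of that skeleton, and give all other items fixed default noise. Among the finitely many ways of copying, use the lexicographically least. We call the result the *completion* of the view. Let $\Phi_r$ return the values of the chosen item in the solution of the completion.

By A2, the noise and the finite-valued attributes determine all other attributes by substitution. There are finitely many candidates for the finite-valued attributes, and each solves the equations on a Borel set of noise values. Hence $\Phi_r$ is Borel.

### D. Proof of Theorem 1

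**Part 1.** Make a gadget for every entity occurring in $\mathcal F$ and every value of its noise. It has one port for each incident relationship item, typed by the relationship class $R$ and the entity's class. A state lists the values, at the two ends, of the attributes counted by $s_R$. A configuration consists of values for the entity and states for its ports that agree with one another and satisfy the entity's equations.

A closed network without parallel edges is a noise-labeled skeleton in $\mathcal F$, and its solutions are those of $\mathcal M$. By A1 and Lemma 2, the system is rigid. Lemma 4 gives $\sum_p|\Lambda_p|\le N$. By (2), no descending walk has $N+1$ edges, so the depth-$N$ gadget view determines the configuration. That view is determined by the noise-labeled depth-$(2N+1)$ view in the skeleton. Thus $\Phi_{2N+1}$ is exact. Only entities carry noise, so it reads noise within $2N$ hops.

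**Part 2.** On the ring schema, let $U_v$ be uniform on $\{0,\dots,q-1\}$ and set

$$X_v=\max\big(U_v,\ X_{v^-}-\mathbf 1[v\in E_1]\big),\qquad Y_v=X_{v^-}.$$

Here $s_R=q$ and $N=k(q-1)$. Write $v-d$ for the $d$th predecessor of $v$, and let $b_d$ count the $E_1$-entities among $v,\dots,v-d+1$. Repeated substitution shows that the unique solution is $X_v=\max_{d\ge0}(U_{v-d}-b_d)$.

On a long cycle, start with zero noise and raise $U_w$ to $q-1$ at one $w\in E_1$. At $d$ steps after $w$, the value of $X$ rises from 0 to $\max(0,\,q-1-\lfloor d/k\rfloor)$. This equals 1 at $d=N-1$. Hence $Y$ changes at $N$ steps, which is $2N$ hops. ∎

### E. Proof of Theorem 2

**Encoding.** Let $x_j$ collect the finite-valued attributes of item $j$. Let $H=\max(1,h|\mathcal A|)$, where $\mathcal A$ is the set of attribute classes. By A2, we can eliminate the other attributes by substitution. On a clean skeleton the equations become

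$$x_j=F\big((u,x)\text{-labeled depth-}H\text{ view at }j\big), \tag{4}$$

and the same view determines the other attributes of $j$.

Depth-$H$ half-views satisfy a recursion:

> (R) The half-view of $j'\to j$ has its root labeled by $j$. Its subtrees are the half-views of the edges $j\to j''$ with $j''\ne j'$, cut to depth $H-1$.

Conversely, by induction on depth, any assignment of trees to directed edges that satisfies (R) consists of the true half-views.

Make a gadget from each item $j$ of a noise-labeled skeleton in $\mathcal F$, as follows.

- The type of its port toward $j'$ is the pair of $u$-labeled depth-$H$ half-views of $j\to j'$ and $j'\to j$. The involution swaps the pair.
- A state is a pair of $(u,x)$-labeled half-views that reduces to the type when $x$ is erased.
- A configuration is a value $x_j$ together with port states that satisfy (R) and (4) at $j$.

By A3, every state set has size at most a constant $S$, although there may be uncountably many types.

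The gadgets from any collection of noise-labeled skeletons in $\mathcal F$ form a rigid system. Each gadget occurs in the closed network of its own skeleton. A closed network of girth greater than $\max(4,2h)$ is a clean skeleton in $\mathcal F$, with noise supplied by its gadgets. By (R), its port types, and its states in any solution, are the true half-views. Its solutions therefore correspond to those of (4). Now use A1 and Lemma 2.

The configuration at an item determines all its attributes. Its depth-$n$ gadget view is determined by its noise-labeled depth-$(n+H)$ view.

**Part 2.** By A3, each mechanism has finitely many possible parent inputs. Replace each noise value by the response table it induces. There are then finitely many port types in total. By Lemma 4 and (2), $\Phi_r$ is exact for $r=H+\sum_p|\Lambda_p|$.

**Part 1.** Fix a clean skeleton $s\in\mathcal F$, an item $i$, and $r=n+H$. Let $\Gamma$ be the group of all class-preserving permutations of the items of $s$. These need not preserve edges. The noise law is $\Gamma$-invariant. It therefore suffices to fix a noise assignment $u$ and bound the fraction of $\pi\in\Gamma$ for which $\Phi_r$ errs at $i$ under $u\circ\pi$.

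Take the gadgets of all the labeled skeletons $(s,u\circ\pi)$ and of the completions of their views at $i$. This is a rigid system with finitely many port types. Lemma 4 gives sets $\Lambda_p$ of size at most $S$, which do not depend on $\pi$. If $\Phi_r$ errs under $u\circ\pi$, then $(s,u\circ\pi)$ has a descending walk with $n+1$ edges from $i$.

The *patch* of a directed edge is the subgraph induced by the items within $H$ hops of its tail, with that edge marked. The noise-labeled patch determines the port type. By A3, there is a constant $K$ such that class-labeled patches have at most $K$ isomorphism types, and each patch meets at most $K$ patches, including itself.

On a descending walk, record at each position the isomorphism type of the patch and the index of $\lambda_k$ in the ordered set $\Lambda_{p_k}$. At least $(n+1)/(KS)$ positions have the same record, say with index $t$. Their directed edges are distinct, because an edge and an index determine $\lambda_k$. Greedily choose

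$$m=\left\lceil\frac{n+1}{K^2S}\right\rceil$$

of them with pairwise disjoint patches. Along these $m$ edges, the $t$th elements of the sets $\Lambda_p$ strictly decrease.

Now fix a walk, an index $t$, and $m$ positions with disjoint isomorphic patches. There are at most $\Delta^{n+1}\cdot S\cdot2^{n+1}$ choices. Identify the $m$ patches with one reference patch. Permuting them then defines a subgroup of $\Gamma$ of order $m!$, which permutes the $m$ port types. In each left coset of this subgroup, at most one permutation makes the $t$th elements exist and strictly decrease. Hence the fraction of permutations with an error is at most

$$\frac{S\,(2\Delta)^{n+1}}{m!}.$$

The constants $H$, $K$ and $S$ do not depend on $s$, $i$, $u$ or $r$. Since $m$ grows linearly in $r$, the bound is at most $e^{-cr\log r}$ for some $c>0$ and all large $r$.

**Part 3.** On the ring schema, give each entity a covariate $W_v$ uniform on $[0,1]$ and a fair bit $U_v$. Set $X_v=X_{v^-}$ if $W_{v^-}<W_v$, and $X_v=U_v$ otherwise. A strict descent cannot go around a cycle, so A1 holds for all noise values. A2 and A3 also hold.

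Each $X_v$ is the bit of the entity at which its descent stops. With probability $1/(d+1)!$, the descent from $v$ reaches its $d$th predecessor, and the two entities share a bit. Given the covariates, entities with different stopping points have independent fair bits. So their covariance is at least $1/(4(d+1)!)$. Take $d=r+1$ on a long cycle and apply (1). ∎

### F. Proof of Theorem 3

Berger (1966) gives a finite set $\tau$ of Wang tiles that tiles the plane but has no doubly periodic tiling. Regard a skeleton as a bipartite graph on users and posts. Under both semantics, the two-hop and four-hop terminal sets are the vertices at graph distance one and two.

**The model.** A *label* is a pair $(t,a)\in(\tau\cup\{\bot\})\times\mathbb Z_3^2$, and $a$ is its *position*. Assign the labels bijectively to the degrees $5,\dots,\Delta$, for the appropriate $\Delta$. Vertices of other degrees are unlabeled. A vertex with $t=\bot$ is *terminal*.

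Each vertex has one attribute. It consists of the label, which the mechanism reads from the vertex's degree, and a value $y_v\in\{0,1,*\}$. The vertex is *live* if $y_v\ne*$. Unlabeled vertices have $y_v=*$. Terminal vertices have $y_v=U_v$, a fair bit. A vertex with label $(t,a)$ and $t\in\tau$ has $y_v=y_{\mathsf E(v)}$ if both conditions below hold, and $y_v=*$ otherwise.

1. It has exactly one neighbor $\mathsf E(v)$ at position $a+(1,0)$ and exactly one neighbor $\mathsf N(v)$ at position $a+(0,1)$, and both are live.
2. Either both are terminal, or both carry tiles that fit to the east and north of $t$, respectively. In the second case, exactly one vertex at distance two from $v$ has position $a+(1,1)$.

These conditions can be read from the two parent multisets.

**Unique solvability.** The labels are fixed by the skeleton. The set of live vertices must then be a fixed point of a monotone operator. We show that in every fixed point, the arcs $v\to\mathsf E(v)$ and $v\to\mathsf N(v)$ from live nonterminal vertices form an acyclic graph.

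If $v$, $\mathsf E(v)$ and $\mathsf N(v)$ are live and nonterminal, then $\mathsf N\mathsf E(v)$ and $\mathsf E\mathsf N(v)$ both lie at distance two from $v$ and have position $a+(1,1)$. By condition 2 they are equal.

Starting from a live vertex $v_{00}$, we can therefore define $v_{i+1,j}=\mathsf E(v_{ij})$ and $v_{i,j+1}=\mathsf N(v_{ij})$ consistently, one diagonal $i+j=k$ at a time, until a terminal vertex appears. Consecutive vertices on a diagonal are the two successors of one vertex. By condition 2, each diagonal is entirely terminal or entirely nonterminal.

If no terminal diagonal appears, $\mathsf E$ and $\mathsf N$ are commuting maps of the finite set $\{v_{ij}\}$. Their powers are eventually periodic. So for large $i$ and $j$, the tiles of the $v_{ij}$ form a valid doubly periodic pattern. It extends periodically to the plane, contrary to the choice of $\tau$. Hence a terminal diagonal appears, and $v_{00}$ lies on no directed cycle.

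By induction along this acyclic graph, every fixed point is contained in the least one, and so equals it. Each live value is then determined by following $\mathsf E$ to a terminal vertex. Thus there is exactly one solution.

**Long-range dependence.** Take the grid triangle $\{(i,j): i,j\ge0,\ i+j\le k\}$, divided into users and posts by parity. Give $(i,j)$ the position $(i,j)\bmod 3$. Give it the tile from a fixed tiling of the plane if $i+j<k$, and $\bot$ if $i+j=k$. Attach pendant vertices to produce the degrees that encode these labels. The pendant vertices are unlabeled.

All vertices of the triangle are live, so $y_{(0,0)}=y_{(k,0)}$ is a single fair bit. These two entities are $2k$ hops apart and have covariance $1/4$. Taking $k>r$ in (1) gives $\varepsilon\ge1/16$. ∎
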